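# Generating asymptotically shortest α-dense curves with optimal Hölder regularity in a class of non-convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns α-dense curves in a compact set $D\subset\mathbb R^n$ of positive volume, given by nested constraints $\varphi_i(x_1,\dots,x_{i-1})\le x_i\le\psi_i(x_1,\dots,x_{i-1})$. Density is measured in the sup-norm and length in the Euclidean norm. If the boundary functions are continuous and a Lipschitz function lies between each pair, the minimal length of an α-dense curve in $D$ is asymptotic to $\operatorname{vol}(D)/(\sqrt n\,(2\alpha)^{n-1})$. If the boundary functions are $\beta_i$-Hölder, then $D$ is the image of a $1/d_n$-Hölder curve, where $d_1=1$ and $d_i=\max(d_{i-1}+1,\,d_{i-1}/\beta_i)$. This exponent is the best possible for the class. When both hypotheses hold, one family of α-dense curves has length within a factor $1+\eta$ of the minimum and a $1/d_n$-Hölder constant independent of α. For the sets of the first kind, we deduce that dimensionality reduction minimizes Hölder functions with the optimal order of evaluations.

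**Keywords:** α-dense curves, constrained global optimization, Hölder condition, space-filling curves, Piyavskii's algorithm

## 1. Introduction

Consider the problem

$$\min_{x\in D}F(x),\tag{1}$$

where $F$ is a Hölder function. The feasible set $D=D_n\subset\mathbb R^n$, $n\ge2$, is given by $D_1=[a,b]$ and

$$D_i=\{(x,y)\in D_{i-1}\times\mathbb R:\ \varphi_i(x)\le y\le\psi_i(x)\},\qquad 2\le i\le n.\tag{2}$$

The functions $\varphi_i\le\psi_i$ are continuous on $D_{i-1}$, and we assume that $\operatorname{vol}(D)>0$. Such a set will be called a *cell*. We write $\|\cdot\|$ for the sup-norm and $|\cdot|$ for the Euclidean norm. Lengths of curves are always Euclidean.

**Definition 1.** The cell $D$ is a *Hölder cell* with exponents $\beta_2,\dots,\beta_n\in(0,1]$ if $\varphi_i$ and $\psi_i$ are $\beta_i$-Hölder for each $i$. It is *separated* if there are Lipschitz functions $m_i$ on $D_{i-1}$ with $\varphi_i\le m_i\le\psi_i$.

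If $\varphi_i<\psi_i$ on $D_{i-1}$, a polynomial close to $(\varphi_i+\psi_i)/2$ can serve as $m_i$. Separation also allows the two graphs to touch, as they do for a disc.

The dimensionality reduction method replaces (1) by the minimization of $F$ along a curve in $D$ which passes within α of every feasible point. For Hölder cells, Rahal, Ziadi and Ellaia [14, Theorem 1] proved a criterion for generating such curves. It applies when each coordinate travels between its two bounds while the preceding one changes by less than a parameter σ. The density it certifies is of order $\sigma^B$, where $B=\beta_2\cdots\beta_n$. This loss is expensive. When $\varphi_i<\psi_i$, a curve certified in this way to be α-dense has length at least $c\,\alpha^{-(n-1)/B}$ (Remark 1 below). The problem of finding shorter curves is raised in [14, Remark 4].

Our aim is to remove the loss and to determine the best possible bounds. Put

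$$V_\alpha=\frac{\operatorname{vol}(D)}{\sqrt n\,(2\alpha)^{n-1}},\qquad d_1=1,\qquad d_i=\max\Big(d_{i-1}+1,\ \frac{d_{i-1}}{\beta_i}\Big).\tag{3}$$

The main result, Theorem 4, concerns separated Hölder cells. For every $\eta\in(0,1]$ and all sufficiently small α, it gives an α-dense curve $\ell_\alpha:[0,1]\to D$ with

$$|\ell_\alpha(s)-\ell_\alpha(t)|\le\min\Big\{(1+\eta)V_\alpha|s-t|,\ \ \frac C\eta\,|s-t|^{1/d_n}\Big\},\tag{4}$$

where $C$ does not depend on α or η. The constant $V_\alpha$ is asymptotically optimal for every such cell (Theorem 2). The exponent $1/d_n$ is optimal for the class, for every choice of the $\beta_i$ (Theorem 5).

Each half of (4) also holds under only one of the two hypotheses. The length bound needs no Hölder condition (Theorem 2). The Hölder bound needs no separation, and holds for a curve that fills $D$ (Theorem 3). Separation cannot be dropped from the length bound (Example 3).

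Section 2 contains three lemmas. The curves are constructed, and their optimality is proved, in Section 3. Section 4 applies them to problem (1). Examples are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries and notation

### 2.1. The inner distance

Let ω be a non-decreasing common modulus of continuity of the $\varphi_i$ and $\psi_i$ for the sup-norm. In a separated cell, let $\Lambda\ge1$ be a common Lipschitz constant of the $m_i$ for that norm.

Denote by $\rho_i(u,u')$ the infimum of the lengths of the curves joining $u$ to $u'$ in $D_i$. By the Arzelà–Ascoli theorem, it is attained whenever it is finite.

**Lemma 1.** *Let $D$ be separated. For $u=(x,y)$ and $u'=(x',y')$ in $D_i$, and $L=\rho_{i-1}(x,x')$, we have*

$$\rho_i(u,u')\le|y-y'|+2\omega(L)+(1+2\Lambda)L.\tag{5}$$

*Here ω need only be a modulus of $\varphi_i$ and $\psi_i$. Moreover, each $(D_i,\rho_i)$ is a compact metric space.*

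**Proof.** We argue by induction, so that $L<\infty$. Let $\gamma:[0,1]\to D_{i-1}$ be a shortest curve from $x$ to $x'$. By symmetry we may suppose $y\ge m_i(x)$. Put

$$h(t)=\max\{y-\omega(L),\ m_i(\gamma(t))\}.$$

Since $y-\omega(L)\le\psi_i(x)-\omega(L)\le\psi_i(\gamma(t))$, the curve $(\gamma,h)$ lies in $D_i$. The variation of $h$ is at most $\Lambda L$, so this curve has length at most $(1+\Lambda)L$. Also

$$|h(0)-y|\le\omega(L),\qquad |h(1)-y'|\le\Lambda L+\omega(L)+|y-y'|.$$

Adding a vertical segment at each end gives (5). By (5) and induction, $\rho_i(u,u')\to0$ uniformly as $|u-u'|\to0$. Thus $\rho_i$ induces the usual topology, and $(D_i,\rho_i)$ is compact. ∎

### 2.2. Loops

A *loop* is a curve $[0,T]\to X$ whose two endpoints coincide. This point is its *base*, and $T$ is its *duration*.

**Lemma 2.** *In a metric space, let γ be a curve on $[0,T]$. Let $(\gamma_j)$ be a finite or countable family of loops based on γ, with durations $T_j>0$ and $\sum T_j<\infty$. Suppose that γ and all the $\gamma_j$ are μ-Hölder with constant $K$. Then inserting the loops into γ gives a curve on $[0,T+\sum T_j]$ which is μ-Hölder with constant $3K$. Its image is the union of the given images.*

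**Proof.** Choose $t_j$ with $\gamma(t_j)=\gamma_j(0)$. Write $k\prec j$ if $t_k<t_j$, or if $t_k=t_j$ and $k<j$. Put

$$s_j=t_j+\sum_{k\prec j}T_k,\qquad I_j=[s_j,s_j+T_j].$$

These intervals have disjoint interiors. Let $\tau(s)$ be the measure of $[0,s]\setminus\bigcup I_j$. The map τ is 1-Lipschitz, has range $[0,T]$, and equals $t_j$ on $I_j$. Define $\Gamma(s)=\gamma_j(s-s_j)$ on $I_j$, and $\Gamma(s)=\gamma(\tau(s))$ elsewhere. The two formulas agree at the endpoints of $I_j$, and Γ has the required image.

Let $s<s'$ not belong to the same $I_j$. If $s$ is interior to some $I_j$, move it to the right endpoint. If $s'$ is interior to some $I_k$, move it to the left endpoint. Each move changes Γ by at most $K|s-s'|^\mu$. At the resulting points $\Gamma=\gamma\circ\tau$, so the values there differ by at most the same amount. ∎

For $K>0$ and $d\ge1$, we equip the strip $\Sigma=[0,1]\times\mathbb R$ with the metric

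$$\delta\big((t,y),(t',y')\big)=\max\{K|t-t'|^{1/d},\ |y-y'|\}.\tag{6}$$

Its closed balls $\mathcal B(p,r)$ are rectangles. The next lemma is Peano's construction (see [16]) with unequal scaling of the two axes.

**Lemma 3.** *Let $q\ge d+1$. Every ball $\mathcal B(p,r)$ is the image of a loop of duration $r^q$ which is $1/q$-Hölder for δ with constant 72. The base can be any prescribed point of the ball.*

**Proof.** Consider a rectangle with an entry corner and the opposite exit corner. It can be cut into three equal rectangles in either direction. These can be given opposite entry and exit corners so that they form a chain from the original entry to the original exit.

Repeat this operation so that, after $j$ steps, the height has been trisected $\lfloor j/(d+1)\rfloor$ times and the width at the other steps. The ball has height $2r$ and width at most $2(r/K)^d$. We therefore obtain a chain of $3^j$ rectangles, each of δ-diameter at most $6r\,3^{-j/(d+1)}$.

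Assign to them, in order, the triadic intervals of length $3^{-j}$. In the limit this defines a surjection $g$ from $[0,1]$ onto the ball. If $3^{-j-1}<|s-t|\le3^{-j}$, then $g(s)$ and $g(t)$ lie in equal or consecutive rectangles. Hence

$$\delta(g(s),g(t))\le36r|s-t|^{1/(d+1)}\le36r|s-t|^{1/q}.$$

Compose $g$ with a 2-Lipschitz map of $[0,1]$ onto itself which starts and ends at a preimage of the prescribed point. Then rescale the time interval to $[0,r^q]$. ∎

## 3. The dimensionality reduction method

In a box, the reduction is carried out either with Peano curves [18] or with the α-dense curves of Cherruault and his collaborators [9]. See [17] for recent work in that setting. The existence of α-dense curves of minimal length was studied in [20].

Related length problems are the irrigation problem of Mosconi and Tilli [10], which concerns average distances, and planar covering paths [19], where parallel sweeps are compared with area bounds. Alvarado et al. [1] obtained orders of growth for the maximum distance problem, in which the curve is free to leave the set. Our curves must remain feasible, and their length is counted with multiplicity.

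As for regularity, Balogh and Züst [3] showed that a set of upper box dimension $d$ in a complete quasiconvex metric space lies on a μ-Hölder curve for every $\mu<1/d$. Banakh et al. [4] obtained the exponents $\mu<1/(2s)$ for an arbitrary Peano continuum, where $s$ is the dimension defined by connected covers. These general results do not reach the critical exponent. It is known to be attained for connected self-similar sets with the open set condition, by a theorem of Remes, and for certain self-affine sets (see [2]). To our knowledge, neither the critical exponent nor the asymptotic minimal length was known for the sets (2).

**Definition 2.** A subset $E$ of $D$ is *α-dense* if for every $u\in D$ there is $u'\in E$ with $\|u-u'\|\le\alpha$. A curve in $D$ is α-dense if its image is. We denote by $\mathcal L(D,\alpha)$ the infimum of the lengths of the α-dense curves in $D$.

The sup-norm is also the norm used in [14, Theorem 1]. Throughout Section 3.1, neighbourhoods and distances refer to it unless another metric is named.

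### 3.1. Generation of α-dense curves in separated cells

Let $D$ be separated. Divide $\mathbb R^{n-1}$ into a grid of closed cubes of side $\alpha/\Lambda$. For each cube $Q$ meeting $D_{n-1}$, choose in $Q\cap D_{n-1}$ a minimizer $x_Q^-$ of $\varphi_n$ and a maximizer $x_Q^+$ of $\psi_n$. Define two vertical segments in $D$ by

$$S_Q^-=\{x_Q^-\}\times[\varphi_n(x_Q^-),m_n(x_Q^-)],\qquad S_Q^+=\{x_Q^+\}\times[m_n(x_Q^+),\psi_n(x_Q^+)].$$

This choice gives a criterion in which the modulus of continuity does not appear.

**Theorem 1.** *In a separated cell, the union of the segments $S_Q^\pm$ is α-dense. In particular, so is every curve in $D$ which contains them.*

**Proof.** Let $(x,y)\in D$ with $x\in Q$. Suppose $y\ge m_n(x)$, the other case being symmetric. Then $\|x-x_Q^+\|\le\alpha/\Lambda\le\alpha$ and

$$m_n(x_Q^+)-\alpha\le m_n(x)\le y\le\psi_n(x)\le\psi_n(x_Q^+).$$

Thus $(x,y)$ is within α of $S_Q^+$. ∎

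To obtain the best constant, we use these segments only near $\partial D$ and sweep the interior diagonally. Let $v(r)$ be the volume of the closed $r$-neighbourhood of $\partial D$. The set $\partial D_i$ lies in the union of two continuous graphs and $\partial D_{i-1}\times\mathbb R$. By induction $\partial D$ has measure zero, and so $v(r)\to0$ as $r\to0$.

**Proposition 1.** *Let $D$ be separated and $0<\alpha\le\lambda$. There are $M$ loops in $D$, each of length at most $2\lambda+6\alpha$, whose union is α-dense, with*

$$2\lambda M\le\frac{\operatorname{vol}(D)+c\,\Lambda^{n-1}v(c\lambda)}{\sqrt n\,(2\alpha)^{n-1}}.\tag{7}$$

*The constant $c$ depends only on $n$.*

**Proof.** *Part 1. The interior.* Let $e=(1,\dots,1)/\sqrt n$ and $A=\{z\in\mathbb Z^n:\sum z_i=0\}$. The lattice $A$ has covolume $\sqrt n$ in $e^\perp$. We claim that every $u\in\mathbb R^n$ is within α of one of the lines

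$$2\alpha z+\mathbb Re,\qquad z\in A.\tag{8}$$

This expresses the classical fact that the Voronoi cell of $A$ is a projection of a cube [5]. To check it, choose $z\in A$ minimizing $|u-2\alpha z|$, and put $w=u-2\alpha z$. Comparing $z$ with $z+e_i-e_j$, where $(e_i)$ is the standard basis, gives $w_i-w_j\le2\alpha$ for all $i,j$. Subtracting $(\max w_i+\min w_i)/2$ from every coordinate of $w$ leaves a vector of sup-norm at most α. This proves the claim.

Let $A'=\{z\in A:z_1\text{ is even}\}$, so that $A$ is the disjoint union of $A'$ and $A'+e_1-e_2$. Let $R$ be the boundary of the plane rectangle

$$[0,2\alpha](e_1-e_2)+[0,\lambda]e.$$

It is a loop of length $2\lambda+4\sqrt2\alpha\le2\lambda+6\alpha$ and of diameter at most $3\lambda$. Its translates by the lattice $\Gamma=2\alpha A'+\lambda\mathbb Ze$ cover all the lines (8). Keep the translates which lie in $D$, and let $M_1$ be their number.

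Since $0\in R$, we have $M_1\le\#(\Gamma\cap D)$. The lattice Γ has a fundamental parallelepiped with a vertex at 0, of volume $2\lambda\sqrt n(2\alpha)^{n-1}$ and diameter at most $c\lambda$. Its translates by the points of $\Gamma\cap D$ do not overlap, and they lie within $c\lambda$ of $D$. Therefore

$$2\lambda\sqrt n\,(2\alpha)^{n-1}M_1\le\operatorname{vol}(D)+v(c\lambda).$$

*Part 2. The boundary layer.* Consider the boxes $Q\times[k\lambda,(k+1)\lambda]$, $k\in\mathbb Z$, which lie in the $6\lambda$-neighbourhood of $\partial D$. For each of them, take its intersections with $S_Q^-$ and $S_Q^+$. Each non-empty intersection, travelled in both directions, is a loop in $D$ of length at most $2\lambda$. Comparing volumes, the number $M_2$ of these loops satisfies

$$M_2\le\frac{2\,v(6\lambda)}{\lambda\,(\alpha/\Lambda)^{n-1}}.$$

After enlarging $c$, the number $M=M_1+M_2$ satisfies (7).

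*Part 3. Density.* A point $u\in D$ is within α of a translate of $R$. If this translate was not kept, it leaves $D$, and so $u$ is within $4\lambda$ of $\partial D$. By Theorem 1, $u$ is within α of a point $u'$ of some $S_Q^\pm$. A box $Q\times[k\lambda,(k+1)\lambda]$ containing $u'$ has diameter λ, so it lies within $6\lambda$ of $\partial D$. Hence $u'$ belongs to a loop of Part 2. ∎

**Theorem 2.** *Every cell satisfies $\mathcal L(D,\alpha)\ge V_\alpha-2\alpha/\sqrt n$. Every separated cell satisfies*

$$\lim_{\alpha\to0}\alpha^{n-1}\mathcal L(D,\alpha)=\frac{\operatorname{vol}(D)}{2^{n-1}\sqrt n}.$$

**Proof.** The lower bound is the usual swept-volume argument. When a cube of side $s$ is translated along a vector $w$, it sweeps the additional volume

$$s^{n-1}\sum|w_i|\le\sqrt n\,s^{n-1}|w|.$$

Suppose that an α-dense curve has length $L$, and let $\alpha'>\alpha$. A sufficiently fine inscribed polygon has length at most $L$, and its $\alpha'$-neighbourhood contains $D$. Thus $\operatorname{vol}(D)\le(2\alpha')^n+\sqrt n(2\alpha')^{n-1}L$. Letting $\alpha'\to\alpha$ gives the bound.

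Now let $D$ be separated, and fix $\lambda,\varepsilon>0$. By Lemma 1, $D$ has finite $\rho_n$-diameter Δ and can be divided into a finite number $J$ of sets of $\rho_n$-diameter at most ε. For $\alpha\le\lambda$, visit the bases of the loops of Proposition 1 along shortest curves, finishing each of the $J$ sets before passing to the next. Inserting the loops gives

$$\mathcal L(D,\alpha)\le(2\lambda+6\alpha+\varepsilon)M+J\Delta.$$

Since $J\Delta$ does not depend on α, (7) yields

$$\limsup_{\alpha\to0}\alpha^{n-1}\mathcal L(D,\alpha)\le\Big(1+\frac\varepsilon{2\lambda}\Big)\frac{\operatorname{vol}(D)+c\Lambda^{n-1}v(c\lambda)}{2^{n-1}\sqrt n}.$$

Let $\varepsilon\to0$ and then $\lambda\to0$. ∎

### 3.2. Constructing curves with the optimal Hölder exponent

We first treat density zero. At each step we trace the two boundary graphs and attach loops that fill a covering of Whitney type. The duration of a loop is bounded by a multiple of the area it covers. Thus no summation over scales is needed, and the critical exponent is reached.

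**Theorem 3.** *Let $D$ be a Hölder cell.*

*(a) There are a surjection $P:[0,1]\to D$ and a constant $K$ such that $|P(s)-P(t)|\le K|s-t|^{1/d_n}$.*

*(b) If $D$ is also separated, they can be chosen so that $\rho_n(P(s),P(t))\le K|s-t|^{1/d_n}$.*

**Proof.** Let $\varrho_i$ denote the Euclidean distance on $D_i$ in case (a), and $\rho_i$ in case (b). Both statements are clear for $D_1$. Suppose that $P:[0,1]\to D_{i-1}$ is onto and

$$\varrho_{i-1}(P(s),P(t))\le K|s-t|^{1/d},\qquad d=d_{i-1}.$$

Put $q=d_i$, so that $q\ge d+1$ and $q\ge d/\beta_i$. Give Σ the metric (6), and define

$$X=D_{i-1}\times\mathbb R,\qquad \pi:\Sigma\to X,\qquad \pi(t,y)=(P(t),y).$$

Let $G$ be the union of the graphs of $\varphi_i$ and $\psi_i$, and let $U=\pi^{-1}(D_i\setminus G)$. On $X$, the continuous function $(y-\varphi_i(x))(\psi_i(x)-y)$ is positive exactly on $D_i\setminus G$ and vanishes exactly on $G$. Consequently,

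$$\text{a curve in }X\text{ starting in }D_i\setminus G\text{ stays in }D_i\text{ until it meets }G.\tag{9}$$

*Part 1. A curve containing $G$.* The curves $t\mapsto(P(t),\varphi_i(P(t)))$ and $t\mapsto(P(t),\psi_i(P(t)))$ are $\beta_i/d$-Hölder for $\varrho_i$. In case (b) this follows from (5), with $\omega(L)$ a multiple of $L^{\beta_i}$. Join them by the vertical segment above $P(1)$. Since $\beta_i/d\ge1/q$, we obtain a curve γ in $D_i$ which contains $G$ and is $1/q$-Hölder for $\varrho_i$.

*Part 2. Local loops.* We assign to each $p\in U$ a radius $r=r(p)$ with $0<r\le\max(\psi_i-\varphi_i)$, and a loop in $D_i$ such that:

- it is based on $G$ and contains $\pi(\mathcal B(p,r))$;
- its duration is at most $3r^q$;
- it is $1/q$-Hölder for $\varrho_i$, with a constant independent of $p$.

*Case (a).* Let $r$ be the δ-distance from $p$ to the compact set $\pi^{-1}(G)$. By (9), π maps the open ball of radius $r$ about $p$ into $D_i$. The same then holds for its closure $\mathcal B(p,r)$, which contains a point of $\pi^{-1}(G)$. Take the loop of Lemma 3 based at that point, and compose it with π. This suffices, because $|\pi(p')-\pi(p'')|\le2\delta(p',p'')$.

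*Case (b).* Let $\tilde\rho$ be the inner distance of $X$. Then

$$\tilde\rho(\pi(p'),\pi(p''))\le2\delta(p',p'').$$

Let $8r$ be the $\tilde\rho$-distance from $\pi(p)$ to $G$. Given $p',p''\in\mathcal B(p,r)$, follow shortest curves of $X$ from $\pi(p)$ to $\pi(p')$ and then to $\pi(p'')$. Their total length is at most $2r+4r<8r$, so they lie in $D_i$ by (9). Hence π maps $\mathcal B(p,r)$ into $D_i$, and on this ball it is 2-Lipschitz from δ to $\rho_i$. Lemma 3 now gives a loop of duration $r^q$ based at $\pi(p)$.

By (9), some curve in $D_i$ of length at most $9r$ joins $G$ to $\pi(p)$. Travelled at constant speed in time $r^q$, it is $1/q$-Hölder for $\rho_i$ with constant 9. Follow this curve, then the loop, then the same curve backwards. This is the required loop.

*Part 3. Selection of the loops.* By the $5r$-covering theorem [7, Theorem 1.2], a family of balls of bounded radii in a metric space has a disjoint subfamily whose fivefold enlargements cover the union of the family. Apply it to the balls $\mathcal B(p,r(p)/5)$, $p\in U$. We obtain points $p_j$, with radii $r_j=r(p_j)$, such that the balls $\mathcal B(p_j,r_j/5)$ are disjoint and the balls $\mathcal B(p_j,r_j)$ cover $U$.

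The area of $\mathcal B(p_j,r_j/5)$ is at least

$$\frac{2r_j}5\min\Big\{1,\Big(\frac{r_j}{5K}\Big)^d\Big\}\ge c'r_j^{\,q}.$$

Here $c'>0$ is independent of $j$, because the radii are bounded and $q\ge d+1$. The disjoint balls lie in a bounded part of the plane. Hence the family is at most countable and $\sum r_j^q<\infty$.

By Lemma 2, inserting the corresponding loops into γ gives a curve in $D_i$ which is $1/q$-Hölder for $\varrho_i$. Its image contains $G\cup\pi(U)=D_i$. Rescaling its domain to $[0,1]$ completes the induction. ∎

We can now prove the main result. The loops of Proposition 1 will be visited in the order given by $P$, as in the space-filling curve heuristic of Platzman and Bartholdi [13].

**Theorem 4.** *Let $D$ be a separated Hölder cell. There is a constant $C$, depending only on $D$ and its exponents, with the following property. For every $\eta\in(0,1]$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, some α-dense curve $\ell_\alpha:[0,1]\to D$ satisfies (4) for all $s,t\in[0,1]$.*

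**Proof.** Put $d=d_n\ge n$. Take $P$ and $K$ from Theorem 3(b), with $K\ge\max(1,\operatorname{vol}D)$.

*Part 1. The parameters.* Define

$$L=(1+\eta)V_\alpha,\qquad \xi=\Big(\frac{\eta L}{2K}\Big)^{d/(d-1)},\qquad N=\lfloor\xi\rfloor,\qquad \lambda=\frac L{2N},\qquad r=KN^{-1/d}.$$

Let $\alpha\le1$ be so small that $\xi\ge1$. Then $r/(\eta\lambda)=(N/\xi)^{1-1/d}\in[1/2,1]$. Moreover $\eta L\le2K\alpha^{1-n}$, so

$$r\ge K\xi^{-1/d}\ge\alpha^{(n-1)/(d-1)}\ge\alpha.$$

Thus

$$\alpha\le r\le\eta\lambda\le2r.\tag{10}$$

As $\alpha\to0$ we have $N\to\infty$, and so $r$ and λ tend to zero. For small α, Proposition 1 therefore gives $M$ loops with α-dense union and $2\lambda M\le L$. This means that $M\le N$.

*Part 2. The connecting curve.* Consecutive nodes $P(k/N)$, $0\le k\le N$, are at $\rho_n$-distance at most $r$. Join them by shortest curves, each travelled at constant speed in time $1/N$. The resulting curve is $1/d$-Hölder with constant $K$ on each subinterval, and also on the set $\{k/N\}$. It therefore has constant $3K$ on $[0,1]$.

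Rescale its domain to $[0,\eta]$. Its Hölder constant is then at most $3K/\eta$, and its speed is at most $Nr/\eta\le N\lambda\le L$.

*Part 3. The loops.* The base of each loop is within $\rho_n$-distance $r$ of a node. Add a shortest curve from that node and back. By (10), the extended loop has length at most

$$2\lambda+6\alpha+2r\le2\lambda(1+4\eta)\le10\lambda.$$

Travel it at constant speed in time $1/N$. The speed is at most $(1+4\eta)L$. In a time $\tau\le1/N$, the distance covered is at most

$$10\lambda N\tau\le10\lambda(N\tau)^{1/d}=\frac{10\lambda K}r\,\tau^{1/d}\le\frac{20K}\eta\,\tau^{1/d}.$$

*Part 4. Insertion.* Insert these loops into the curve of Part 2. The result is α-dense, has duration $\eta+M/N\le1+\eta$, and has speed at most $(1+4\eta)L$. By Lemma 2, its $1/d$-Hölder constant is at most $60K/\eta$.

After rescaling to $[0,1]$, the Hölder constant is at most $120K/\eta$, and the Lipschitz constant is at most

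$$(1+\eta)^2(1+4\eta)V_\alpha\le(1+19\eta)V_\alpha.$$

Replacing η by $\eta/19$ gives (4). ∎

**Remark 1.** We justify the comparison made in the introduction. Theorem 1 of [14] assumes that $\ell_1$ is onto $[a,b]$, and that there are numbers $t_2,\dots,t_n>0$ such that:

- $\ell_i$ meets both of its bounds in every time interval of length $t_i$;
- $\ell_{i-1}$ oscillates by less than σ on every shorter interval.

Suppose $\psi_i-\varphi_i\ge g>0$ for all $i$. Let σ be small, and let $t_1$ be the total duration. Surjectivity of $\ell_1$ forces $t_2\le C\sigma t_1$. Inductively, on an interval of length $t_i$ the first $i-1$ coordinates oscillate by at most σ. So $\ell_i$ oscillates there by at least $g-\omega(\sigma)\ge g/2$, which forces $t_{i+1}\le C\sigma t_i$ when $i<n$.

There are thus at least $c\sigma^{1-n}$ non-overlapping intervals of length $t_n$, and each contributes at least $g/2$ to the length. The density α certified in [14] is comparable to $\sigma^B$. Hence the length is at least $c\,\alpha^{-(n-1)/B}$.

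#### 3.2.1. Cells on which the exponent cannot be increased

The following examples are built from lacunary series of Takagi type.

**Theorem 5.** *For all $\beta_2,\dots,\beta_n\in(0,1]$ there is a Hölder cell $D$ with these exponents, and with $\varphi_i=0$ and $\psi_i\ge1$, which has the following properties for every $\mu>1/d_n$. No μ-Hölder curve fills $D$. The μ-Hölder constants of any family of α-dense curves $[0,1]\to D$ tend to infinity as $\alpha\to0$.*

**Proof.** Diameters and distances are taken in the sup-norm. We construct $D_i$ by induction with the following property.

$(*)$ There are $c>0$, numbers $r_k\to0$ and finite sets $E_k\subset D_i$ with $\#E_k\ge c\,r_k^{-d_i}$, such that every curve in $D_i$ joining two distinct points of $E_k$ has diameter at least $r_k$.

For $D_1=[0,1]$, take $r_k=1/k$ and $E_k=[0,1]\cap r_k\mathbb Z$. Suppose that $(*)$ holds for $D_{i-1}$, and write $\beta=\beta_i$.

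If $d_i=d_{i-1}+1$, take $\psi_i=1$ and the sets $E_k\times([0,1]\cap r_k\mathbb Z)$.

Otherwise $d_i=d_{i-1}/\beta$ and $\beta<1$. Pass to a subsequence with $r_{k+1}\le\kappa r_k$, where $\kappa>0$ is so small that

$$\sum_{j\ge1}\big(\kappa^{j\beta}+\kappa^{j(1-\beta)}\big)\le\frac1{16}.$$

For each $k$, take a grid of cubes of side $r_k/2$ in $\mathbb R^{i-1}$, and let $W_k$ be the union of their boundaries. Averaging over translations, we can place the grid so that

$$E_k'=\{x\in E_k:\operatorname{dist}(x,W_k)\ge r_k/8\}$$

has at least $2^{1-i}\#E_k$ points. Define

$$w_k(x)=r_k^{\beta-1}\operatorname{dist}(x,W_k),\qquad\psi_i=1+\sum_kw_k.$$

We have $0\le w_k\le r_k^\beta$ and

$$|w_k(x)-w_k(x')|\le\min\{r_k^{\beta-1}\|x-x'\|,\ r_k^\beta\}.$$

Summing separately over $r_k\ge\|x-x'\|$ and $r_k<\|x-x'\|$ gives two series with geometric decay. Hence $\psi_i$ is β-Hölder.

Let $x\in E_k'$, and let $x'$ lie on the boundary of the cube of the $k$-th grid containing $x$. Then $w_k(x')=0$, and

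$$\psi_i(x)-\psi_i(x')\ge\frac{r_k^\beta}8-\sum_{l<k}r_l^{\beta-1}r_k-\sum_{l>k}r_l^\beta\ge\frac{r_k^\beta}{16}.$$

Consider a curve in $D_i$ from $(x,\psi_i(x))$ to a point above another element of $E_k'$. Its projection to $D_{i-1}$ has diameter at least $r_k$, so it meets the boundary of that cube. At that moment, the last coordinate has dropped by at least $r_k^\beta/16$. Since $r_k^{-d_{i-1}}=(r_k^\beta)^{-d_i}$, property $(*)$ holds for $D_i$ with the numbers $r_k^\beta/16$ and the sets $\{(x,\psi_i(x)):x\in E_k'\}$.

Now let a μ-Hölder curve with constant $K$ map $[0,1]$ onto $D$. By $(*)$, preimages of distinct points of $E_k$ are at least $(r_k/K)^{1/\mu}$ apart. Hence

$$c\,r_k^{-d_n}\le1+(K/r_k)^{1/\mu}\quad\text{for all }k,$$

which forces $\mu\le1/d_n$. Finally, suppose that α-dense curves had bounded μ-Hölder constants along a sequence $\alpha\to0$. By the Arzelà–Ascoli theorem, a subsequence would converge uniformly to a μ-Hölder curve filling $D$. This is impossible for $\mu>1/d_n$. ∎

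## 4. The one-dimensional Hölder problem

### 4.1. Under-estimators

Let $D$ be separated, and suppose that

$$|F(u)-F(u')|\le H\|u-u'\|^\theta,\qquad u,u'\in D,\tag{11}$$

with known $H>0$ and $\theta\in(0,1]$. By Theorem 2, there are α-dense curves $\ell_\alpha:[0,1]\to D$ of constant speed $L=(1+o(1))V_\alpha$. The function $f=F\circ\ell_\alpha$ is θ-Hölder with constant $h=HL^\theta$. The exponent of $F$ is thus preserved, whereas the estimate in [14, Remark 2] multiplies it by the boundary exponents.

We use Piyavskii's algorithm [12] in its Hölder form [6]. After trials at $t_1,\dots,t_k$, it forms the under-estimator

$$U_k(t)=\max_{j\le k}\{f(t_j)-h|t-t_j|^\theta\}.$$

If $\min_jf(t_j)-\min U_k\le\varepsilon/2$, it stops and returns the best trial point. Otherwise it takes a minimizer of $U_k$ as $t_{k+1}$.

### 4.2. Density, accuracy and number of evaluations

**Theorem 6.** *Let $D$ be a separated cell, let $F$ satisfy (11), and put $\alpha=(\varepsilon/2H)^{1/\theta}$. The algorithm finds $u\in D$ with $F(u)\le\min_DF+\varepsilon$. As $\varepsilon\to0$, it uses at most*

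$$(1+o(1))\,\frac{\operatorname{vol}(D)}{2^{n-1}\sqrt n}\Big(\frac{2H}\varepsilon\Big)^{n/\theta}$$

*evaluations of $F$. Any deterministic method based on evaluations which guarantees this accuracy under (11) needs at least $2^{-n}\operatorname{vol}(D)(H/\varepsilon)^{n/\theta}-1$ of them in the worst case.*

**Proof.** By density, $\min f\le\min_DF+H\alpha^\theta=\min_DF+\varepsilon/2$. Since $U_k\le f$, the stopping rule gives the stated accuracy.

If the algorithm does not stop at step $k$, then for each $j\le k$,

$$f(t_j)-h|t_{k+1}-t_j|^\theta\le U_k(t_{k+1})<f(t_j)-\varepsilon/2.$$

Hence $|t_{k+1}-t_j|>\alpha/L$. There are therefore at most $1+L/\alpha$ trials, which is the first bound.

The second bound is the classical resisting-function argument [11]. Suppose that a method makes $N$ evaluations on $F=0$. Consider the $N+1$ cubes of half-side $r=(\varepsilon/H)^{1/\theta}$ centred at the trial points and at the output. If they do not cover $D$, some $u_0\in D$ is at sup-distance $r'>r$ from the set of centres. The function

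$$u\mapsto-H\max(0,r'-\|u-u_0\|)^\theta$$

satisfies (11), vanishes at all the centres, and has minimum less than $-\varepsilon$. The method fails on it. Hence $(N+1)(2r)^n\ge\operatorname{vol}(D)$. ∎

## 5. Examples

**Example 1.** The feasible cells of all six test problems of [14] are separated. In Problems 1 and 3 we have $\varphi_2<\psi_2$. In Problems 2, 4 and 6 we can take $m_2=0$, and $\varphi_3<\psi_3$ in Problem 2. In Problem 5 we can take $m_2=3/2$.

For instance, Problem 1 has

$$D=\{(x_1,x_2):\ |x_1|\le1,\ \ |x_2-\tfrac14|x_1|^{1/3}|\le1\},$$

with area 4 and $\beta_2=1/3$. By Remark 1, the criterion of [14] needs length at least $c\alpha^{-3}$ to certify density α. By Theorem 2, the minimal length is $(\sqrt2+o(1))/\alpha$.

**Example 2.** Let $\beta_i=1/2$ and $\varphi_i<\psi_i$ for all $i$. The exponent of $1/\alpha$ in the length drops from at least $(n-1)2^{n-1}$ to $n-1$, and $d_n=2^{n-1}$.

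In general, $d_n=n$ if and only if $\beta_i\ge1-1/i$ for all $i$. By Theorems 3 and 5, this is exactly the condition under which every Hölder cell with these exponents can be filled with the same exponent $1/n$ as a cube.

**Example 3.** Separation cannot be omitted from Theorems 2 and 4. For $j\ge2$, put $s_j=\sum_{k\ge j}1/(k\log^2k)$. On $[-1,s_2]$, define $\varphi_2$ to be zero on $[-1,0]$, equal to $(-1)^j/(j\log j)$ at $s_j$, and affine on each $[s_{j+1},s_j]$. Put

$$\psi_2=\varphi_2+\operatorname{dist}\big(\cdot,\{0,s_2,s_3,\dots\}\big).$$

For every $\beta<1$ we have $|\varphi_2(s_j)-\varphi_2(s_{j+1})|\le C_\beta(s_j-s_{j+1})^\beta$, and $\varphi_2$ has a zero in each of these intervals. Hence both functions are β-Hölder for every $\beta<1$. The cell is the closure of its interior.

For small α, an α-dense curve crosses the strip $0\le x_1\le s_3$. It must then pass through all the points $(s_j,\varphi_2(s_j))$, $j\ge3$, in order. Its length is infinite, because $\sum1/(j\log j)$ diverges. Theorem 3(a) still applies to this cell.

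## 6. Conclusion

In a separated cell, irregularity of the boundary has no effect on the leading term of the minimal length of α-dense curves. It also leaves unchanged the order of the number of evaluations needed to solve (1). In a Hölder cell, it limits the regularity that can be kept uniformly in α, and $1/d_n$ is the exact limit for the class. In a separated Hölder cell, one family of curves attains this exponent with length within any prescribed factor $1+\eta$ of the minimum.

The constructions use extrema of the boundary functions on small cubes, and shortest curves in $D$. These data do not depend on $F$, and the cost of computing them is not counted in Theorem 6. Their efficient computation, and a numerical comparison with the methods of [8, 14, 15], are left for further work.
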